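\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A short proof of feedback stabilization for the mass balance equations of an extrusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Diagne, Shang and Wang on an isothermal extrusion model, in which a transport equation is coupled to an ordinary differential equation for a moving interface. The theorem states that, under two inequalities on the gains, a linear feedback of the die pressure makes an equilibrium locally exponentially stable in $H^2$, for compatible initial data. When the distance travelled by the melt is used as time, the closed loop becomes a scalar delay equation. One barrier then gives global existence and decay, and the chain rule gives the $H^2$ estimate. No Lyapunov functional or prior well-posedness result for the model is used. The compatible $H^2$ data need to be close to the equilibrium only in the supremum norm.
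\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a screw extruder, a rotating screw carries food or polymer along a barrel and pushes it through a die. The quality of the product depends on the pressure at the die, which is easy to measure. It is therefore natural to adjust the screw speed and the feed rate in proportion to the pressure error.

This paper concerns the resulting closed loop for the isothermal bi-zone model. A transport equation describes the partially filled part of the barrel, and an ordinary differential equation (ODE) locates the point where the barrel becomes full. Diagne, Shang and Wang \cite[Theorem~1]{DSW} proved local exponential stability in $H^2$ under two inequalities on the gains. Our purpose is to prove their theorem more simply.

Two methods are commonly used to stabilize hyperbolic systems in one space dimension. The older one follows the solution along characteristics, as in Greenberg and Li \cite{GL}. It leads naturally to delay equations; see Karafyllis and Krstic \cite{KK} and Coron and Nguyen \cite{CN}. The extruder was written as an input delay system by Diagne, Couenne and Maschke \cite{DCM}. Diagne, Bekiaris-Liberis and Krstic \cite[Section~III]{DBK} derive such a representation at constant screw speed and use it to design a different controller, of predictor type.

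The other method uses strict Lyapunov functionals, as in Coron, d'Andr\'ea-Novel and Bastin \cite{CAB}. The proof in \cite{DSW}, the only earlier proof of the theorem known to us, is of this kind. It estimates weighted energies for the transport equation and its first two derivatives, computes the boundary terms at each order, and balances four functionals against one another. It also relies on a separate well-posedness statement, for which it points to a fixed point argument for the open loop; see \cite{SDW,DSW2}.

Our contribution is a self-contained proof that needs none of these steps. It rests on three observations. 1) If the distance travelled by the melt is taken as time, the variable screw speed and the moving domain leave only a scalar ODE with an explicit delay. 2) The gain conditions say that the instantaneous term of this equation dominates the delayed term, so a decaying exponential is a barrier. 3) The outlet of the transport equation acts on its inlet only through the ODE, which gains a derivative. The derivatives of the solution therefore need no stability argument of their own.

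The tools are classical. The first observation extends the representation of \cite{DCM,DBK} by a change of time familiar from population models \cite{Smith} and from processes with variable flow \cite{ZN}. The barrier is the first-contact argument of Razumikhin and Halanay \cite{Halanay}, combined with the method of steps. See \cite{HM} for Razumikhin's method with state-dependent delays, and \cite{BCP} for Halanay's inequality with input-dependent delays. These works are cited for credit only. The proof uses calculus, the Cauchy--Lipschitz theorem for scalar ODEs, and elementary properties of $H^2(0,1)$.

Section~\ref{sec2} recalls the model. Section~\ref{sec3} states and proves the theorem, and Section~\ref{sec4} concludes.

\section{Description of the model}\label{sec2}

We use the model and notation of \cite{DSW}. The barrel $[0,L]$ is partially filled on $[0,l(t)]$ and full on $[l(t),L]$. The first zone is rescaled to $x\in[0,1]$, and $f_p(t,x)$ is its filling ratio. The controls are the screw speed $N(t)$ and the feed rate $F_{in}(t)$. The excess pressure at the die is
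\begin{equation}\label{P}
\Delta P=\mathcal P(l,N):=N\,p(l),\qquad
p(l):=\frac{\eta\rho_oV_{eff}(L-l)}{B\rho_o+K_d(L-l)}.
\end{equation}
The interface moves according to
\begin{equation}\label{l}
\dot l(t)=\mathcal F\big(l(t),N(t),f_p(t,1)\big),\qquad l(0)=l^0,
\end{equation}
where
\begin{equation}\label{F}
\mathcal F(l,N,f):=\frac{\frac{K_d}{\eta}\mathcal P(l,N)-\rho_oV_{eff}Nf}{\rho_oS_{eff}(1-f)}.
\end{equation}
The filling ratio satisfies
\begin{equation}\label{f}
\begin{cases}
\partial_tf_p+\alpha_p\,\partial_xf_p=0,\qquad
\alpha_p:=\dfrac{\zeta N(t)-x\,\dot l(t)}{l(t)},\\[3mm]
f_p(0,x)=f_p^0(x),\qquad
f_p(t,0)=\dfrac{F_{in}(t)}{\rho_oV_{eff}N(t)}.
\end{cases}
\end{equation}
All parameters are positive constants: $\zeta$ is the screw pitch, $\eta$ the viscosity, $\rho_o$ the density, $K_d$ the die conductance, $B$ a geometric coefficient, and $V_{eff}$, $S_{eff}$ the effective volume and section.

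\section{Main result and its proof}\label{sec3}

Fix an equilibrium, that is, $l_e\in(0,L)$, $N_e>0$ and $f_{p_e}\in(0,1)$ with $\mathcal F(l_e,N_e,f_{p_e})=0$. Set $\Delta P_e=\mathcal P(l_e,N_e)$ and $F_{in_e}=\rho_oV_{eff}N_ef_{p_e}$. A bar denotes the deviation from equilibrium, as in $\bar l=l-l_e$ or $\bar f_p^0=f_p^0-f_{p_e}$. Let
\[
(a_1,a_2,a_3)=\nabla\mathcal F(l_e,N_e,f_{p_e}),\qquad
(b_1,b_2)=\nabla\mathcal P(l_e,N_e).
\]
The loop is closed by
\begin{equation}\label{feed}
\bar N(t)=k_1\,\Delta\bar P(t),\qquad \bar F_{in}(t)=k_2\,\Delta\bar P(t).
\end{equation}
As in \cite{DSW}, solutions $(l,f_p)$ on $[0,T)$ are taken in $W^{1,\infty}([0,T))\times C^0([0,T);H^2(0,1))$.

\begin{remark}
Evaluating the boundary condition and the transport equation at $(t,x)=(0,0)$ gives the compatibility conditions
\begin{align}
&f_p^0(0)=\frac{F_{in}(0)}{\rho_oV_{eff}N(0)},\label{c1}\\
&\frac{d}{dt}\Big(\frac{F_{in}}{\rho_oV_{eff}N}\Big)\Big|_{t=0}
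+\frac{\zeta N(0)}{l^0}\,(f_p^0)'(0)=0.\label{c2}
\end{align}
The controls and their derivatives at $t=0$ are computed from the data through \eqref{P}, \eqref{l} and \eqref{feed}. Equation (10) of \cite{DSW} misprints the factor $N(0)^2$ in the quotient rule as $N(0)$. The form \eqref{c2} is the one used in \cite[(29)--(30)]{DSW} and stated in \cite[(3.6)]{DSW2}.
\end{remark}

\begin{thm}\label{thm1}
Let $k_1,k_2\in\R$ satisfy $k_1b_2\ne1$ and
\begin{align}
&a_1+\frac{k_1a_2b_1}{1-k_1b_2}<0,\label{k1}\\
&\left|\frac{a_3b_1(k_2-f_{p_e}\rho_oV_{eff}k_1)}{\rho_oV_{eff}N_e(1-k_1b_2)}\right|
<\left|a_1+\frac{k_1a_2b_1}{1-k_1b_2}\right|.\label{k2}
\end{align}
There are $\varepsilon,M,\omega>0$ with the following property. If $l^0\in\R$ and $f_p^0\in H^2(0,1)$ satisfy \eqref{c1}, \eqref{c2} and
\begin{equation}\label{small}
|\bar l^0|^2+\|\bar f_p^0\|_{H^2(0,1)}^2\le\varepsilon,
\end{equation}
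then the closed loop \eqref{P}--\eqref{feed} has a unique solution, defined for all $t\ge0$, and
\begin{equation}\label{decay}
|\bar l(t)|^2+\|\bar f_p(t,\cdot)\|_{H^2(0,1)}^2
\le Me^{-\omega t}\Big(|\bar l^0|^2+\|\bar f_p^0\|_{H^2(0,1)}^2\Big),\qquad t\ge0.
\end{equation}
The statement remains true when the $H^2$ norm in \eqref{small} is replaced by the $L^\infty$ norm.
\end{thm}

\begin{remark}
Apart from its last sentence, this is Theorem~1 of \cite{DSW}, together with the existence and uniqueness that it presupposes. The assumptions $N_e>0$ and $k_1b_2\ne1$ are implicit there. The first makes $x=0$ the inlet, and the second gives a meaning to \eqref{k1}--\eqref{k2}.
\end{remark}

The admissible gains can be described explicitly. The next statement is checked in the Appendix and is not used in the proof of Theorem~\ref{thm1}.

\begin{prop}\label{prop1}
The assumptions of Theorem~\ref{thm1} on $k_1,k_2$ hold if and only if
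\[
|k_2-f_{p_e}\rho_oV_{eff}k_1|<|K_d/\eta-f_{p_e}\rho_oV_{eff}k_1|.
\]
\end{prop}

\noindent{\bf Proof of Theorem~\ref{thm1}:}
Since $H^2(0,1)$ embeds in $C^1([0,1])$, it is enough to prove the version with the $L^\infty$ norm in \eqref{small}.

\medskip
{\it Step 1. Elimination of the controls.}

By \eqref{P} and \eqref{feed}, $N_ep(l_e)+\Delta\bar P=(N_e+k_1\Delta\bar P)\,p(l)$. For small $\bar l$, this linear equation has the unique solution $\Delta\bar P=\Pi(\bar l)$, where
\[
\Pi(y)=N_e\,\frac{p(l_e+y)-p(l_e)}{1-k_1p(l_e+y)},\qquad
\Pi'(0)=\frac{b_1}{1-k_1b_2}.
\]
The screw speed, the boundary condition and the interface equation thus become
\begin{equation}\label{closed}
N=n(\bar l),\qquad \bar f_p(t,0)=g(\bar l),\qquad
\dot l=\zeta N\,G\big(\bar l,\bar f_p(t,1)\big),
\end{equation}
with
\[
n(y)=N_e+k_1\Pi(y),\qquad
g(y)=\frac{(k_2-f_{p_e}\rho_oV_{eff}k_1)\,\Pi(y)}{\rho_oV_{eff}\,n(y)},\qquad
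G(y,v)=\frac{\mathcal F(l_e+y,n(y),f_{p_e}+v)}{\zeta n(y)}.
\]
These functions are smooth near the origin, where $g$ and $G$ vanish. Put
\[
a=-G_y(0,0)=-\frac{a_1+a_2k_1\Pi'(0)}{\zeta N_e},\qquad
b=G_v(0,0)=\frac{a_3}{\zeta N_e},\qquad c=g'(0).
\]
Then \eqref{k1}--\eqref{k2} say exactly that $|bc|<a$.

Choose $\lambda>|c|$ with $|b|\lambda<a$, and then $\mu>0$ so small that
\[
|b|\lambda+\mu<a,\qquad q:=\lambda e^{-\mu L}>|c|.
\]
For $|v|\le\lambda|y|$, Taylor's formula gives $yG(y,v)\le(-a+|b|\lambda+O(|y|))\,y^2$. We can therefore fix $r>0$ such that, on the box $Q=\{|y|\le r,\ |v|\le\lambda r\}$, the functions $n,g,G$ are smooth and satisfy
\begin{gather}
l_e/2\le l_e+y\le L,\qquad n(y)\ge N_e/2,\qquad |G(y,v)|<1,\qquad |g(y)|\le q|y|,\label{box}\\
yG(y,v)<-\mu y^2\qquad\text{whenever } y\ne0 \text{ and } |v|\le\lambda|y|.\label{cone}
\end{gather}

\medskip
{\it Step 2. Reduction to a delay equation.}

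Consider a solution on an initial time interval on which $(\bar l(t),\bar f_p(t,1))\in Q$. It is of class $C^1$, because $f_p$ and $\partial_xf_p$ are continuous and the equations then make $\dot l$ and $\partial_tf_p$ continuous. Let $s(t)=\zeta\int_0^tN$, the distance travelled by the melt. By the definition of $\alpha_p$,
\begin{equation}\label{inv}
(\partial_t+\alpha_p\partial_x)\big(s(t)-x\,l(t)\big)=0.
\end{equation}
So both $\bar f_p$ and $s-xl$ are constant along characteristics. Since $\alpha_p=\zeta N(1-xG)/l>0$, each backward characteristic reaches $t=0$ or $x=0$. Taking $s$ as the new time, we obtain from \eqref{closed}
\begin{equation}\label{rep}
\bar l(t)=y(s(t)),\qquad \bar f_p(t,x)=w\big(s(t)-x\,l(t)\big),\qquad
\dot s=\zeta n(y(s)),\quad s(0)=0,
\end{equation}
where $y$ and $w$ solve
\begin{equation}\label{dde}
\begin{cases}
y'(s)=G\big(y(s),\,w(s-l_e-y(s))\big),\qquad w(s)=g(y(s)), & s\ge0,\\[1mm]
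y(0)=\bar l^0,\qquad w(s)=\bar f_p^0(-s/l^0), & -l^0\le s\le0.
\end{cases}
\end{equation}
The two values given for $w(0)$ agree by \eqref{c1}. For convenience, set $w(s)=\bar f_p^0(1)$ for $s<-l^0$. We now solve \eqref{dde} directly, without assuming that the closed loop has a solution.

\medskip
{\it Step 3. The barrier.}

Let $d_0=\max\{|\bar l^0|,\ \|\bar f_p^0\|_{L^\infty}/q\}$, and choose $\varepsilon$ so that the smallness assumption forces $d_0<r$. Take any $d\in(d_0,r)$ and put $E(s)=de^{-\mu s}$.

\begin{lem}\label{lem1}
Problem \eqref{dde} has a solution with $y\in C^1([0,\infty))$ and
\begin{equation}\label{barrier}
|y(s)|<E(s)\quad(s\ge0),\qquad |w(s)|\le qE(s)\quad(s\in\R).
\end{equation}
Any solution with $|y|\le r$ on an initial interval is a restriction of this one.
\end{lem}

\noindent{\bf Proof of Lemma~\ref{lem1}:}
Let $s_m=ml_e/2$. Suppose that the solution is uniquely determined up to $s_m$, that \eqref{barrier} holds up to $s_m$, and that $w$ is Lipschitz on $(-\infty,s_m]$. This is true for $m=0$.

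For $s\in[s_m,s_{m+1}]$ and $|z|\le r$, \eqref{box} gives $s-L\le s-l_e-z\le s_m$. Hence $w(s-l_e-z)$ is already known, and
\begin{equation}\label{delayed}
|w(s-l_e-z)|\le qE(s-L)=\lambda E(s).
\end{equation}
On the rectangle $[s_m,s_{m+1}]\times[-r,r]$, the equation for $y$ is therefore an ODE with a given Lipschitz right-hand side. Its solution is unique and continues as long as $|y|<E$, since $E<r$.

At a first point where $|y|=E$, we would have $(y^2-E^2)'\ge0$, that is, $yy'\ge-\mu y^2$. But \eqref{delayed} and \eqref{cone} give $yy'<-\mu y^2$ there. So $y$ reaches $s_{m+1}$ with $|y|<E$. On this interval $w=g(y)$ is Lipschitz and $|w|\le qE$ by \eqref{box}, which completes the induction. \qed

\medskip
{\it Step 4. The $H^2$ estimate.}

Write $\tau(s)=s-l_e-y(s)$ and $D=d+\|\bar f_p^0\|_{H^2(0,1)}$. By \eqref{barrier} and \eqref{delayed},
\begin{equation}\label{inside}
|y(s)|\le d<r,\qquad |w(\tau(s))|\le\lambda d<\lambda r .
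\end{equation}
Thus \eqref{box} applies and gives $|y'|<1$, so that $\tau(s)\ge\tau(0)=-l^0$. It also gives $\tau(s)\ge s-L$. Below, $C$ denotes constants independent of time, of the initial data and of $d$.

\begin{lem}\label{lem2}
The function $w$ belongs to $H^2_{\rm loc}([-l^0,\infty))$, and $\|w\|_{H^2(\tau(s),s)}\le CDe^{-\mu s}$ for all $s\ge0$.
\end{lem}

\noindent{\bf Proof of Lemma~\ref{lem2}:}
Since $G(0,0)=0$, we have $|y'|\le C(|y|+|w(\tau)|)\le CDe^{-\mu s}$. For $s\ge0$, the same bound follows for $w'=g'(y)y'$. On $[-l^0,0]$ we have $|w'|\le CD$ by the embedding of $H^2$ in $C^1$. The left side of \eqref{c2} equals $\zeta N(0)\big(w'(0+)-w'(0-)\big)$, so $w'$ has no jump at $0$. Hence $w$ is $C^1$ on $[-l^0,\infty)$, with $|w'(s)|\le CDe^{-\mu s}$ throughout.

We may now differentiate \eqref{dde}. For $s>0$,
\[
y''=G_y\,y'+G_v\,w'(\tau)\,(1-y'),\qquad
w''=g''(y)\,(y')^2+g'(y)\,y''.
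\]
As $|y'|<1$ and $\tau\ge s-L$, the bounds just obtained and \eqref{barrier} give
\[
|w(s)|+|w'(s)|+|w''(s)|\le CDe^{-\mu s},\qquad s>0.
\]
Also $\|w\|_{H^2(-l^0,0)}\le CD$. The two pieces join in a $C^1$ way, so $w\in H^2_{\rm loc}$. The interval $(\tau(s),s)$ has length at most $L$ and meets $(-l^0,0)$ only when $s<L$. The estimate follows. \qed

\medskip
It remains to return to the variables $(t,x)$. The function $\zeta n(y(\cdot))$ is $C^1$, bounded, and at least $\zeta N_e/2$. So the ODE for $s$ in \eqref{rep} has a unique global solution, and $s(t)\ge\zeta N_et/2$. Define $(l,f_p)$ by \eqref{rep}. Then \eqref{dde} gives \eqref{closed} and the initial conditions, and \eqref{inv} gives the transport equation. Both $l$ and $\dot l$ are bounded. The map $t\mapsto f_p(t,\cdot)$ is continuous into $H^2(0,1)$, because translations and dilations act continuously on $L^2$. We have thus constructed a global solution.

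By Step 2 and Lemma~\ref{lem1}, any other solution agrees with it as long as its pair $(\bar l(t),\bar f_p(t,1))$ stays in $Q$. By \eqref{inside}, this pair starts in the interior of $Q$ and cannot reach the boundary. The solution is therefore unique.

Finally, for $j=0,1,2$ and $s=s(t)$,
\[
\|\partial_x^j\bar f_p(t,\cdot)\|_{L^2(0,1)}^2=l(t)^{2j-1}\,\|w^{(j)}\|_{L^2(\tau(s),s)}^2 .
\]
Since $l_e/2\le l\le L$, the two lemmas yield
\[
|\bar l(t)|^2+\|\bar f_p(t,\cdot)\|_{H^2(0,1)}^2\le CD^2e^{-\mu\zeta N_et}.
\]
Let $d$ decrease to $d_0$, and note that $d_0\le C(|\bar l^0|+\|\bar f_p^0\|_{H^2(0,1)})$. This proves \eqref{decay} with $\omega=\mu\zeta N_e$. \qed

\section{Conclusion}\label{sec4}

Near an equilibrium, the isothermal extruder under pressure feedback is equivalent to the scalar delay equation \eqref{dde}. The gain conditions of \cite{DSW} serve only to make an exponential a barrier for this equation. Global existence and decay come from that barrier, and the $H^2$ estimate follows by differentiation. This last step works because each derivative of $w$ is expressed through $y$ and derivatives of lower order. When the outlet feeds the inlet directly there is no such gain, and the stability of a nonlinear hyperbolic system can depend on the norm \cite{CN}. Models with variable temperature or viscosity are not treated here.

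\appendix

\noindent{\bf Proof of Proposition~\ref{prop1}.}
Put $\varphi=K_dp/(\eta\rho_oV_{eff})$, so that
\[
\mathcal F(l,N,f)=\frac{V_{eff}N}{S_{eff}}\cdot\frac{\varphi(l)-f}{1-f}.
\]
The equilibrium relation is $\varphi(l_e)=f_{p_e}$, or equivalently $K_db_2/\eta=f_{p_e}\rho_oV_{eff}$. Differentiation gives
\[
(a_1,a_2,a_3)=\frac{V_{eff}N_e}{S_{eff}(1-f_{p_e})}\,\big(\varphi'(l_e),\,0,\,-1\big),\qquad
\varphi'(l_e)=\frac{K_db_1}{\eta\rho_oV_{eff}N_e}<0,
\]
where the sign comes from $p'<0$. So \eqref{k1} holds whenever $k_1b_2\ne1$, and \eqref{k2} becomes
\[
|k_2-f_{p_e}\rho_oV_{eff}k_1|<\frac{K_d}{\eta}\,|1-k_1b_2|
=|K_d/\eta-f_{p_e}\rho_oV_{eff}k_1|.
\]
This strict inequality itself excludes $k_1b_2=1$. \qed

\begin{thebibliography}{99}

\bibitem{BCP} D. Bresch-Pietri, J. Chauvin, and N. Petit. Invoking Halanay inequality to conclude on closed-loop stability of a process with input-varying delay. Conference paper, HAL hal-00755249, 2012.

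\bibitem{CAB} J.-M. Coron, B. d'Andr\'ea-Novel, and G. Bastin. A strict Lyapunov function for boundary control of hyperbolic systems of conservation laws. \emph{IEEE Trans. Automat. Control}, 52(1):2--11, 2007.

\bibitem{CN} J.-M. Coron and H.-M. Nguyen. Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems. arXiv:1403.1747, 2014.

\bibitem{DBK} M. Diagne, N. Bekiaris-Liberis, and M. Krstic. Time- and state-dependent input delay-compensated bang-bang control of a screw extruder for 3D printing. \emph{Int. J. Robust Nonlinear Control}, 27:3727--3757, 2017. arXiv:1505.06375.

\bibitem{DCM} M. Diagne, F. Couenne, and B. Maschke. Mass transport equation with moving interface and its control as an input delay system. In \emph{Proc. 11th IFAC Workshop on Time-Delay Systems}, pages 331--336, Grenoble, 2013.

\bibitem{DSW} M. Diagne, P. Shang, and Z. Wang. Feedback stabilization for the mass balance equations of a food extrusion process. arXiv:1502.00338, 2015.

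\bibitem{DSW2} M. Diagne, P. Shang, and Z. Wang. Well-posedness and exact controllability of the mass balance equations for an extrusion process. arXiv:1507.03359, 2015.

\bibitem{GL} J. M. Greenberg and T.-T. Li. The effect of boundary damping for the quasilinear wave equation. \emph{J. Differential Equations}, 52(1):66--75, 1984.

\bibitem{Halanay} A. Halanay. \emph{Differential Equations: Stability, Oscillations, Time Lags}. Academic Press, New York, 1966.

\bibitem{HM} A. R. Humphries and F. M. G. Magpantay. Lyapunov--Razumikhin techniques for state-dependent delay differential equations. arXiv:1507.00141, 2015.

\bibitem{KK} I. Karafyllis and M. Krstic. On the relation of delay equations to first-order hyperbolic partial differential equations. arXiv:1302.1128, 2013.

\bibitem{SDW} P. Shang, M. Diagne, and Z. Wang. Well-posedness of the extrusion model described by coupled hyperbolic systems with a free boundary. arXiv:1404.3375, 2014.

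\bibitem{Smith} H. L. Smith. Reduction of structured population models to threshold-type delay equations and functional differential equations: a case study. \emph{Math. Biosci.}, 113:1--23, 1993.

\bibitem{ZN} K. Zenger and A. J. Niemi. Modelling and control of a class of time-varying continuous flow processes. \emph{J. Process Control}, 19:1511--1518, 2009.

\end{thebibliography}

\end{document}
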